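# Local Discovery with a Relevant Witness: A Correction and a Short Proof of Valid Adjustment for LDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating a causal effect by covariate adjustment requires a *valid adjustment set* (VAS). The main theorem of Maasch et al. (2024) states that their algorithm, *local discovery by partitioning* (LDP), returns a VAS whenever its final independence test is passed, given two graphical conditions. We show that this statement is false for the published pseudocode, so it cannot be proved as written: on a nine-node graph that meets every hypothesis, LDP certifies an adjustment set although no observed VAS exists. We then prove the same conclusion after one change to the algorithm, which is to repeat its seventh step until no variable moves. The corrected theorem needs neither graphical condition, permits arbitrary latent confounding, and keeps the quadratic test count. It also covers the unmodified algorithm whenever one further test confirms the result. The proof is self-contained and uses two elementary facts about paths.

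## 1 Introduction

When the causal graph is unknown, an adjustment set for an exposure $X$ and an outcome $Y$ must be learned from data. Many selection rules assume that no covariate is affected by the exposure (e.g., Entner et al., 2013). Maasch et al. (2024) remove this assumption with LDP, which sorts a variable set $\mathbf Z$ by its relations to $X$ and $Y$ using $O(|\mathbf Z|^2)$ conditional independence (CI) tests.

LDP ends by asking whether some discovered instrument $W$ is independent of $Y$ given $X$ and the discovered confounders. Theorem 4.5 of Maasch et al., hereafter *the published theorem*, asserts that a positive answer certifies a VAS. Their reasoning is that conditioning on $X$ would connect $W$ to any open backdoor path.

This reasoning needs $W$ to remain connected to $X$ after adjustment. However, the discovered confounders can cut $W$ off from $X$, and the test then passes while a backdoor path stays open. This happens in both graphs of Table 1.

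| Graph | Edges |
|---|---|
| Both | $W\to V\to E\to X$, $\;V\leftarrow D\to X$, $\;C\to X$, $\;Q\to Y$ |
| $\mathcal G_a$ only | $X\to Y$, $\;X\leftarrow U\to Y$ |
| $\mathcal G_b$ only | $D\to Y$, $\;E\to Y$ |

*Table 1: Two graphs on which LDP certifies the invalid set $\{C,D,V\}$. Only $U$ is latent.*

**Contributions** We refute the published theorem and prove a corrected version with the following properties.

- *Simplicity:* The proof does not use the eight-part taxonomy of Maasch et al., the correctness of any label, or the tests in Steps 1–5 of LDP.
- *Generality:* Both graphical conditions of the published theorem are dropped.
- *Efficiency:* The correction adds only marginal tests, at most quadratically many.

**Organization** Section 2 fixes notation. Section 3 shows when a single variable certifies a VAS. Section 4 applies this to LDP and states the corrected theorem. Section 5 discusses earlier work, Section 6 presents the counterexamples, and Section 7 lists limitations. Proofs for Sections 4 and 6 are in Appendix A.

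## 2 Preliminaries

Let $\mathcal G$ be a finite directed acyclic graph (DAG) whose nodes are $X$, $Y$, the observed set $\mathbf Z$, and any number of latent variables. Each node is its own ancestor and descendant. An ancestor of a set is an ancestor of one of its members. Paths do not repeat nodes.

**Definition 2.1** (Active path, Spirtes et al., 2000). An interior node of a path is a *collider* if both of its edges on the path point into it. An interior node is *active* given $\mathbf S$ if it is a non-collider outside $\mathbf S$ or a collider that is an ancestor of $\mathbf S$. A path is active if all its interior nodes are active, and is *blocked* otherwise.

Like Maasch et al., we assume the Markov condition, faithfulness, and an independence oracle. Thus $P\perp P'\mid\mathbf S$ holds exactly when $\mathbf S$ blocks every path between $P$ and $P'$. Dependence is marginal unless a conditioning set is named.

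**Definition 2.2** (Backdoor criterion, Pearl, 1995). A *backdoor path* is a path from $X$ to $Y$ whose first edge points into $X$. A set $\mathbf A$ that excludes $X$ and $Y$ is a VAS if it has no descendant of $X$ and blocks every backdoor path.

We use two standard facts.

**(F1)** *For two distinct nodes, the following are equivalent: they are dependent, they are joined by a collider-free path, and they have a common ancestor.*

The first equivalence is Definition 2.1 with $\mathbf S=\emptyset$. A collider-free path consists of two directed paths, one possibly trivial, that leave a single node. Conversely, choose a common ancestor and directed paths to the two nodes with least total length. These paths meet only at their start.

**(F2)** *Let a path with endpoint $X$ be active given $\mathbf S$. If one of its edges points along the path toward $X$, then both ends of that edge are ancestors of $\mathbf S\cup\{X\}$.*

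To see this, follow the arrows along the path until they reach $X$ or a collider.

## 3 Relevant Witnesses

Let $W$, $X$, and $Y$ be distinct nodes outside a set $\mathbf A$.

**Definition 3.1** (Relevant witness). We call $W$ a *witness* for $\mathbf A$ if $W\perp Y\mid \mathbf A\cup\{X\}$. It is *relevant* if $W\not\perp X\mid\mathbf A$.

The next statement is a variant of Rule 1 of Entner et al. (2013). We prove it directly.

**Proposition 3.2** (A relevant witness certifies a VAS). *If $W$ is a relevant witness for $\mathbf A$ and $\mathbf A\cup\{W\}$ contains no descendant of $X$, then $\mathbf A$ is a VAS.*

*Intuition.* A path from $W$ and an open backdoor path would collide at $X$, so conditioning on $X$ would join them.

*Proof.* Suppose that a backdoor path $q$ is active given $\mathbf A$. By relevance, some path $p$ from $W$ to $X$ is active given $\mathbf A$. Its last edge points into $X$, since otherwise (F2), applied with endpoint $W$, would make $X$ an ancestor of $\mathbf A\cup\{W\}$.

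Let $T$ be the first node of $p$ that lies on $q$. Following $p$ from $W$ to $T$ and then $q$ from $T$ to $Y$ gives a path $r$. We check that each interior node of $r$ is active given $\mathbf A\cup\{X\}$.

- An interior node other than $T$ is not $X$ and has the same two edges as on $p$ or $q$. It therefore stays active.
- If $T$ is a collider on $r$, the edge of $p$ that enters $T$ points toward $X$. By (F2), $T$ is an ancestor of $\mathbf A\cup\{X\}$.
- If $T$ is an interior non-collider on $r$, one of its edges on $r$ points out of it. Then $T\neq X$, because $p$ and $q$ both point into $X$. So $T$ is an interior non-collider on whichever of $p,q$ supplies that edge, and $T\notin\mathbf A$.

Thus $r$ is active, which contradicts $W\perp Y\mid\mathbf A\cup\{X\}$. ∎

Without relevance, the witness test says nothing about confounding. The next result makes this precise, and is not needed for the main theorem.

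**Proposition 3.3** (An irrelevant witness cannot detect confounding). *Let $W$ be a witness for $\mathbf A$ that is not relevant. Add a new latent node $U$ with edges $X\leftarrow U\to Y$. Then $W$ is still a witness for $\mathbf A$, although no observed VAS exists.*

*Proof.* In any DAG, the semi-graphoid laws for $d$-separation (Pearl, 1988) give

$$W\perp\{X,Y\}\mid\mathbf A\iff W\perp X\mid \mathbf A\ \text{ and }\ W\perp Y\mid\mathbf A\cup\{X\}.$$

The left side therefore holds in the old graph. In the new graph, cut any path from $W$ to $\{X,Y\}$ at its first visit to that set. This segment avoids $U$, and ancestry among the old nodes is unchanged, so $\mathbf A$ blocks it. Both sides thus hold in the new graph. No observed set blocks $X\leftarrow U\to Y$. ∎

## 4 Valid Adjustment by LDP

We restate Algorithm 1 of Maasch et al., omitting labels that do not affect the adjustment set. Hats distinguish the computed sets, which start empty, from the true partitions. The working set $\mathbf Z'$ starts as $\mathbf Z$.

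> **Algorithm 1** (LDP)
>
> 1. Discard each $Z\in\mathbf Z'$ with $Z\perp X$ and $Z\perp Y$.
> 2. Move to $\hat{\mathbf Z}_4$ each $Z\in\mathbf Z'$ with $Z\perp X$ and $Z\not\perp X\mid Y$.
> 3. Move to $\hat{\mathbf Z}_{5,7}$ each $Z\in\mathbf Z'$ with $Z\not\perp Y$ and $Z\perp Y\mid X$.
> 4. Discard each $Z\in\mathbf Z'$ for which some $Q\in\hat{\mathbf Z}_4$ has $Z\not\perp Q$ or $Z\perp Q\mid\{X,Y\}$.
> 5. Simultaneously move to $\hat{\mathbf Z}_{\rm Mix}$ all $Z\in\mathbf Z'$ with $Z\not\perp Y$ and $Z\perp Y\mid\{X\}\cup(\mathbf Z'\setminus\{Z\})$.
> 6. Add $\hat{\mathbf Z}_{5,7}$ to $\hat{\mathbf Z}_{\rm Mix}$.
>    - (a) For each $Z\in\mathbf Z'$: if some $M\in\hat{\mathbf Z}_{\rm Mix}$ has $M\perp Z$ and $M\not\perp Z\mid X$, move $Z$ to $\hat{\mathbf Z}_1$ and $M$ to $\hat{\mathbf Z}_{1,5}$. We say that $Z$ and $M$ are *matched*.
>    - (b) Move to $\hat{\mathbf Z}_1$ each remaining $M\in\hat{\mathbf Z}_{\rm Mix}$ that is independent of some member of $\hat{\mathbf Z}_{1,5}$.
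> 7. Pass once through $\hat{\mathbf Z}_{1,5}$. Move each member to $\hat{\mathbf Z}_1$ if it is dependent on some member of $\hat{\mathbf Z}_1$, and to $\hat{\mathbf Z}_5$ otherwise.
> 8. (*The $\mathbf Z_5$ criterion.*) If some $W\in\hat{\mathbf Z}_5$ is a witness for $\hat{\mathbf Z}_1$, return $\hat{\mathbf Z}_1$. Otherwise abstain.

Step 7 can be read as comparing with the set $\hat{\mathbf Z}_1$ left by Step 6, as in the proof of Lemma D.9 of Maasch et al., or with the set as it grows. All our results hold under both readings.

**The Correction** Let LDP\* be Algorithm 1 with Step 7 run to completion:

> 7\*. While some member of $\hat{\mathbf Z}_{1,5}$ is dependent on a member of the current $\hat{\mathbf Z}_1$, move it to $\hat{\mathbf Z}_1$. The members left over form $\hat{\mathbf Z}_5$.

If LDP already ends with every member of $\hat{\mathbf Z}_5$ independent of every member of $\hat{\mathbf Z}_1$, the two algorithms give the same output.

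**Time Complexity** With cached results, Step 7\* uses at most one marginal test per pair of variables. LDP\* therefore performs $O(|\mathbf Z|^2)$ tests.

### 4.1 Identifiability Conditions

**Assumptions of the Published Theorem** Maasch et al. write $\mathbf Z_1$ for the true confounders and $\mathbf Z_5$ for the true instruments, each with their proxies. In particular, a proper ancestor of $X$ lies in $\mathbf Z_1$ if it has a collider-free path to $Y$ that avoids $X$, and in $\mathbf Z_5$ otherwise. The set $\mathbf Z_4$ consists of the non-descendants of $Y$ that depend on $Y$ but not on $X$.

They assume that $X\not\perp Y$, that $Y$ is not an ancestor of $X$, and the following.

- **C1.** Some member of $\mathbf Z_4$ is observed.
- **C2.** Some member of $\mathbf Z_5$ is observed, and each member of $\mathbf Z_1$ is independent of an observed member of $\mathbf Z_5$.

The published theorem says that, under these assumptions, $\hat{\mathbf Z}_1$ is a VAS whenever the $\mathbf Z_5$ criterion is passed. For their separate result on labels, they add two more conditions.

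- **C3.** No active path joins different partitions while avoiding $X$ and $Y$.
- **C4.** There are no latent common causes.

**The Corrected Guarantee** We use only the assumptions of Section 2. The first lemma excludes descendants of $X$, and the second supplies relevance.

**Lemma 4.1.** *In any run of LDP or LDP\*, no member of $\hat{\mathbf Z}_1\cup\hat{\mathbf Z}_5$ is a descendant of $X$, and every member of $\hat{\mathbf Z}_5$ is dependent on $X$.*

**Lemma 4.2.** *Let $W,X\notin\mathbf A$. If $W$ is dependent on $X$ and independent of each member of $\mathbf A$, then $W\not\perp X\mid\mathbf A$.*

**Theorem 4.3** (Valid adjustment under latent confounding). *If LDP\* passes the $\mathbf Z_5$ criterion, then $\hat{\mathbf Z}_1$ is a VAS. The same holds for unmodified LDP if some witness $W\in\hat{\mathbf Z}_5$ satisfies either of the following:*

1. *$W\not\perp X\mid\hat{\mathbf Z}_1$;*
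2. *$W$ is independent of each member of the returned $\hat{\mathbf Z}_1$.*

The proofs are in Appendix A.1.

**Remark 4.4** (Checking unmodified LDP). Condition 1 costs one test per witness. By Proposition 3.3, a witness that fails it could not have detected even a direct latent confounder. Condition 2 is the independence requirement of C2, imposed on the returned set and on the variable that passes Step 8. The published theorem is therefore true if C2 is replaced by this version.

## 5 Comparison to Prior Results

**The Original Argument** Maasch et al. (2024, Appendix D.2) treat descendants and backdoor paths separately, and we keep this division. They also observe that descendants of $X$ depend on every confounder and instrument. Their argument reasons about the true partitions, and so relies on a correspondence between computed and true labels, which they analyze step by step under C1–C4. Lemma 4.1 avoids that analysis by using only the tests in Step 6. Relevance is the step missing from their Lemma 4.4, which claims that the criterion ensures that all backdoor paths are blocked.

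**Witness-Based Covariate Selection** The idea of Proposition 3.2 is due to Entner et al. (2013), extending Cooper (1997). The word *witness* is borrowed from Silva and Evans (2016). Entner et al. assume pretreatment covariates, and their Rule 1 requires $W\not\perp Y\mid\mathbf A$. The condition $W\not\perp X\mid\mathbf A$ appears in their rule for null effects. Cheng et al. (2023) use a witness adjacent to $X$, which is automatically relevant. Liu et al. (2026) give a version of Rule 1 without the pretreatment assumption.

**Path Arguments** Joining active paths is a standard technique (Spirtes et al., 2000). The fact that a matched pair contains no descendant of $X$ is a case of the minimal-dependence rule used by Claassen and Heskes (2011). We prove the cases we need and claim no novelty for these tools.

**Known Limitations of LDP** Schubert et al. (2025, Appendix A.3) and Liu et al. (2026) show that LDP can fail to find an identifiable VAS. Liu et al. list it as sound but incomplete. We know of no earlier example in which the $\mathbf Z_5$ criterion is passed under C1 and C2 and the returned set is invalid.

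## 6 Counterexamples

Each graph in Table 1 has a faithful distribution, for example a linear-Gaussian model with generic parameters (Spirtes et al., 2000).

**Proposition 6.1** (The published theorem is false). *Both $\mathcal G_a$ and $\mathcal G_b$ satisfy all hypotheses of the published theorem, as well as C3. The graph $\mathcal G_b$ also satisfies C4. On either graph, with variables scanned in the order $W,V,D,C,E,Q$, LDP passes the $\mathbf Z_5$ criterion and returns $\{C,D,V\}$. This set is not a VAS.*

*Intuition.* Step 7 moves $V$ into $\hat{\mathbf Z}_1$ without comparing $W$ with $V$. The returned set then separates $W$ from the rest of the graph. The full verification is in Appendix A.2.

The graph $\mathcal G_a$ has a direct effect of $X$ on $Y$ and no observed VAS. The graph $\mathcal G_b$ has a null effect, which Maasch et al. explicitly permit, and shows that assuming all of C1–C4 does not restore the theorem. On both graphs, LDP\* also moves $W$ into $\hat{\mathbf Z}_1$ and abstains.

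## 7 Limitations and Future Work

Our results concern the published pseudocode with an independence oracle. We have not examined the accompanying software or finite-sample behavior. Like the published theorem, Theorem 4.3 does not promise that the criterion will be passed. Its conditions are sufficient rather than necessary, so the corrected procedures may abstain when the original output happens to be valid. We do not settle whether unmodified LDP is sound under C1 and C2 when causal sufficiency and a non-null effect are both assumed.

## References

- D. Cheng, J. Li, L. Liu, K. Yu, T. D. Le, and J. Liu. Toward unique and unbiased causal effect estimation from data with hidden variables. *IEEE Transactions on Neural Networks and Learning Systems*, 34(9):6108–6120, 2023.
- T. Claassen and T. Heskes. A logical characterization of constraint-based causal discovery. *UAI*, 2011. arXiv:1202.3711.
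- G. F. Cooper. A simple constraint-based algorithm for efficiently mining observational databases for causal relationships. *Data Mining and Knowledge Discovery*, 1:203–224, 1997.
- D. Entner, P. O. Hoyer, and P. Spirtes. Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*, PMLR 31:256–264, 2013.
- Z. Liu, Z. Li, F. Xie, Y. Zeng, H. Zhang, and K. Zhang. Local covariate selection for average causal effect estimation without pretreatment and causal sufficiency assumptions. arXiv:2605.21548, 2026.
- J. Maasch, W. Pan, S. Gupta, V. Kuleshov, K. Gan, and F. Wang. Local discovery by partitioning: Polynomial-time causal discovery around exposure-outcome pairs. *UAI*, 2024. arXiv:2310.17816.
- J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.
- J. Pearl. Causal diagrams for empirical research. *Biometrika*, 82(4):669–688, 1995.
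- M. Schubert, T. Claassen, and S. Magliacane. Local causal discovery for statistically efficient causal inference. arXiv:2510.14582, 2025.
- R. Silva and R. Evans. Causal inference through a witness protection program. *Journal of Machine Learning Research*, 17, 2016. arXiv:1406.0531.
- P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2nd edition, 2000.

## Appendix A Proofs

### A.1 The Corrected Theorem

*Proof of Lemma 4.1.* Let $P$ be either member of a matched pair. Some path from $P$ to its partner is active given $X$. This path has a collider, because the pair is marginally independent. The collider nearest to $P$ is an ancestor of $X$ and is joined to $P$ by a collider-free path. By (F1), $P$ and $X$ have a common ancestor, so $P\not\perp X$.

This common ancestor is also an ancestor of every descendant of $X$. By (F1) again, a variable that is independent of a matched variable cannot be a descendant of $X$.

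Every member of $\hat{\mathbf Z}_1\cup\hat{\mathbf Z}_5$ was selected in Step 6 and is independent of a matched variable: its own partner in 6(a), or a member of $\hat{\mathbf Z}_{1,5}$ in 6(b). This proves the first claim. The second holds because every member of $\hat{\mathbf Z}_5$ is matched. ∎

*Proof of Lemma 4.2.* By (F1), there is a collider-free path from $W$ to $X$, and each of its interior nodes is dependent on $W$. None of these nodes is in $\mathbf A$, so the path is active given $\mathbf A$. ∎

*Proof of Theorem 4.3.* Let $W\in\hat{\mathbf Z}_5$ be the witness. For LDP\*, the stopping rule of Step 7\* gives condition 2. For either algorithm, condition 2 implies condition 1 by Lemmas 4.1 and 4.2. Under condition 1, $W$ is a relevant witness, and $\hat{\mathbf Z}_1\cup\{W\}$ has no descendant of $X$ by Lemma 4.1. Proposition 3.2 shows that $\hat{\mathbf Z}_1$ is a VAS. ∎

### A.2 The Counterexamples

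*Proof of Proposition 6.1.* Set $K=U$ in $\mathcal G_a$ and $K=E$ in $\mathcal G_b$, so that both graphs contain $X\leftarrow K\to Y$. Let $\mathbf B=\{W,V,D,C,E\}$. By (F1), the following hold in both graphs.

- Every member of $\mathbf B$ is dependent on $X$.
- $Q$ is independent of $X$ and of each member of $\mathbf B$.
- The independent pairs within $\mathbf B$ are $\{W,D\}$ and the pairs containing $C$.

*Hypotheses.* We have $X\not\perp Y$, and $Y$ has no children. Since $Q\in\mathbf Z_4$, C1 holds. In $\mathcal G_a$, $\mathbf Z_1=\{U\}$ and $\mathbf Z_5=\mathbf B$. In $\mathcal G_b$, $\mathbf Z_1=\mathbf B\setminus\{C\}$ and $\mathbf Z_5=\{C\}$. In both, the instrument $C$ is independent of every member of $\mathbf Z_1$, so C2 holds. After deleting $X$ and $Y$, each connected component lies within one partition, so C3 holds. The graph $\mathcal G_b$ has no latent node, so it satisfies C4.

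*Steps 1–2.* Neither step affects $\mathbf B$. We have $Q\not\perp Y$, and $X\leftarrow K\to Y\leftarrow Q$ is active given $Y$. Hence $\hat{\mathbf Z}_4=\{Q\}$.

*Steps 3–4.* Each $Z\in\mathbf B$ has a path to $Y$ that is active given $X$ and ends with an arrow into $Y$. In $\mathcal G_a$, take a directed path to $X$ followed by $X\leftarrow U\to Y$. In $\mathcal G_b$, take $C\to X\leftarrow E\to Y$ for $C$, and a directed path ending in $E\to Y$ for the others. Appending $Y\leftarrow Q$ gives a path that is active given $\{X,Y\}$. Since also $Z\perp Q$, neither step removes $Z$. Thus $\mathbf Z'=\mathbf B$.

*Step 5.* Both $W$ and $V$ are ancestors of $Y$. Every path from either of them to $Y$ has $D$ or $E$ as a non-collider, so both move to $\hat{\mathbf Z}_{\rm Mix}$. The other three stay in $\mathbf Z'$. In $\mathcal G_a$, each such $Z$ has the active path $Z\to X\leftarrow U\to Y$. In $\mathcal G_b$, $D$ and $E$ are adjacent to $Y$, while $C\perp Y$.

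*Step 6.* The variable $D$ is matched with $W$, because $W\perp D$ and $W\to V\to E\to X\leftarrow D$ is active given $X$. It cannot be matched with its child $V$. Next, $C$ is matched with $V$ through $V\to E\to X\leftarrow C$. The variable $E$ depends on both $W$ and $V$, so it has no match. Thus $\hat{\mathbf Z}_1=\{C,D\}$ and $\hat{\mathbf Z}_{1,5}=\{W,V\}$, and nothing remains for 6(b). The same sets result if all qualifying partners are recorded.

*Step 7.* The variable $W$ is independent of $C$ and $D$, so it moves to $\hat{\mathbf Z}_5$. Then $V$, which depends on $D$, moves to $\hat{\mathbf Z}_1$.

*Step 8.* Every path from $W$ to $Y$ begins with $W\to V\to E$ or $W\to V\leftarrow D$. Given $\{X,C,D,V\}$, it is blocked at $V$ or at $D$, respectively. The criterion is passed and LDP returns $\{C,D,V\}$. This set does not block $X\leftarrow K\to Y$. ∎

**Remark A.1** (Reading C2 on the computed sets). Imposing C2 on $\hat{\mathbf Z}_1$ and $\hat{\mathbf Z}_5$ is also insufficient, because the variable that satisfies C2 need not be the witness. Add observed nodes $I$ and $C'$ to $\mathcal G_a$, with edges $I\to E$ and $C'\to X$, and scan them last. The same checks give $\hat{\mathbf Z}_{\rm Mix}=\{W,V,I\}$. Taking the first available partner gives the matches $(D,W)$, $(C,V)$, and $(C',I)$. LDP ends with $\hat{\mathbf Z}_1=\{C,C',D,V\}$ and $\hat{\mathbf Z}_5=\{W,I\}$. Here $I$ is independent of every member of $\hat{\mathbf Z}_1$ and $W$ passes the criterion, yet $X\leftarrow U\to Y$ remains active.
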